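# On Resampling Profiles instead of Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what happens when a distribution is estimated, generation after generation, from $n$ samples of the previous estimate. Under maximum likelihood, a constant fraction of the rare symbols disappears at once. The *high-profile*, or profile maximum-likelihood, distribution behaves very differently. We show that if a sample has $m$ distinct symbols, then a fresh sample of the same size from its high-profile distribution has between $m-4$ and $m$ on average. Under iteration, the number of symbols is therefore preserved up to $o(n)$ for $o(n)$ generations. We prove that the whole profile is preserved up to $o(n)$ in $\ell_1$ for $n^{1-o(1)}$ generations, and that the exponent 1 is optimal. Eventually the samples become either constant or all distinct. For large $n$, the second outcome has probability bounded away from zero exactly when $m/n$ is, and for a fixed source its probability tends to the mass of the source's continuous part.

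## 1 INTRODUCTION

Models are increasingly fitted to data that earlier models produced. In the simplest version of this process, we estimate a distribution from $n$ observations, discard them, draw $n$ new observations from the estimate, and repeat.

If the estimate is maximum likelihood, a symbol that misses one sample never returns. Starting from the uniform distribution over $n$ symbols, successive samples contain about $0.63n$, $0.47n$, and $0.37n$ symbols. This is the Wright–Fisher model of genetics. After $t$ generations, $O(1+n/t)$ symbols remain on average, and in the end only one does, *e.g.,* [Kingman, 1982].

The *high-profile distribution* of [Orlitsky *et al.*, 2004] ignores the names of the symbols and maximizes the probability of the sample's pattern of repetitions. One argument for it was that it can anticipate symbols that have not been seen. This raises a question. If the high-profile distribution is repeatedly fitted to its own samples, do the symbols it adds balance those that sampling removes?

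For example, consider the sample *abca*. Maximum likelihood gives $(1/2,1/4,1/4)$, and four new observations contain 2.30 symbols on average. The high-profile distribution is uniform over five symbols, and four new observations contain 2.95, very nearly the three observed.

Theorem 4 shows that this balance always holds. For every sample, of any length, the expected number of symbols never rises, and it falls by less than 4.

More is preserved than the number of symbols. Consider again the uniform distribution over $n$ symbols, and fix $\epsilon>0$. Corollary 10 shows that, with probability tending to one, the first $n^{1-\epsilon}$ high-profile estimates are all within sorted $\ell_1$ distance $o(1)$ of it. Maximum likelihood is a constant distance away after one generation. Theorem 9 gives a version for arbitrary sources, stated for the number of symbols of each multiplicity. These results concern the multiset of probabilities, as the estimate does not label its symbols.

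The process also ends differently. The samples may *collapse* to one repeated symbol, but they may also *explode*, so that no symbol ever repeats again. We show that for large $n$, explosion has probability bounded away from zero exactly when the first sample has $m=\Omega(n)$ symbols. If only $o(n)$ of these symbols repeat, the probability is $m/n+o(1)$.

The loss of rare events under repeated fitting was named *model collapse* by [Shumailov *et al.*, 2024]. For discrete distributions it was quantified by [Seddik *et al.*, 2024] and [Suresh *et al.*, 2025]. The latter showed that maximum likelihood remembers a symbol for a time roughly proportional to its count. Well-studied remedies, *e.g.,* [Gerstgrasser *et al.*, 2024], keep the original data in the training set. Here no data are kept, and only the estimate is changed.

The high-profile distribution, now usually called profile maximum likelihood, is known to be consistent [Anevski *et al.*, 2017] and to estimate many symmetric properties with optimal sample size in suitable accuracy ranges [Acharya *et al.*, 2017, Hao *et al.*, 2019, Han *et al.*, 2021]. These guarantees concern one round and include its sampling error, which for the number of symbols can be of order $\sqrt n$. Adding such errors cannot cover more than order $\sqrt n$ generations. To our knowledge, the iterated estimate has not been studied before.

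Several of our tools have precedents. [Han *et al.*, 2025] view maximum likelihood for Poisson mixtures as a convex relaxation of the high-profile problem. If the total mass of the mixture is also optimized, the relaxation reproduces the number of symbols exactly, by first-order conditions of the kind in [Lindsay, 1983]. Our task is to control the exact, nonconvex problem. We do so with the path-switching argument for matchings, as in [Heilmann *et al.*, 1972]. We also use the profile-counting argument of [Acharya *et al.*, 2017], and a relative-entropy potential in the spirit of [Csiszár *et al.*, 1984].

## 2 PATTERNS, PROFILES, AND DISTRIBUTIONS

Samples have length $n\ge2$. The *pattern* $\bar\psi$ of a sample records which of its positions hold equal symbols. The *multiplicity* of a symbol is the number of times it appears, and $\varphi_\mu$ is the number of symbols of multiplicity $\mu\ge1$. The *profile* is $\bar\varphi=(\varphi_1,\varphi_2,\ldots)$, also written $1^{\varphi_1}2^{\varphi_2}\cdots$. We let
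$$m=\sum_\mu\varphi_\mu\qquad\text{and}\qquad R=m-\varphi_1$$
be the numbers of symbols and of repeated symbols. For example, *abca* has profile $1^22^1$, with $m=3$ and $R=1$.

A *distribution* is a nonincreasing nonnegative sequence $P=(p_1,p_2,\ldots)$ with sum at most 1. The indices $a$ with $p_a>0$ are its *elements*. The remaining probability $q=1-\sum_ap_a$ is *continuous*: every draw from it is a new symbol. We write $\lambda_a=np_a$.

A *high-profile distribution* of $\bar\varphi$ maximizes the probability $P(\bar\psi)$ of a pattern with that profile. Equivalently, it maximizes the probability of the profile. A maximizer exists, and every maximizer has finitely many elements [Orlitsky *et al.*, 2004, Theorem 1 and Corollary 5].

Primes, as in $m'$, $R'$, and $\varphi'_\mu$, refer to a fresh *i.i.d.* sample of length $n$ from the distribution under discussion. The Poisson approximation to its expected profile is
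$$f_P(\mu)=nq\,\mathbf 1_{\mu=1}+\sum_a e^{-\lambda_a}\frac{\lambda_a^\mu}{\mu!},\qquad \mu\ge1 .$$
Note that $\sum_\mu\mu f_P(\mu)=n$. Logarithms are natural.

## 3 THE HIGH-PROFILE CHAIN

Choose a high-profile distribution for each profile. Our results hold for every such choice. Given a source $P_0$, let $\bar\varphi^{(t)}$ be the profile of a sample from $P_t$, and let $P_{t+1}$ be the high-profile distribution of $\bar\varphi^{(t)}$. We call this the *high-profile chain*. It can also be started from a given profile $\bar\varphi^{(0)}$. We write $m_t$ and $R_t$ for the counts of $\bar\varphi^{(t)}$, and $f_t$ for $f_{P_t}$.

The constant profile $n^1$ has high-profile distribution $(1)$, and the all-distinct profile $1^n$ has the purely continuous one. Both are therefore absorbing. Every other profile has a repeated symbol, so its high-profile distribution has an element, and the next sample is constant with positive probability. Hence the chain is absorbed in finite expected time. We say that it *collapses* if it ends in $n^1$ and *explodes* if it ends in $1^n$. The probability of explosion from $\bar\varphi$ is denoted by $\pi(\bar\varphi)$.

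For example, let $n=4$. By Table 1 of [Orlitsky *et al.*, 2004], the profile $1^22^1$ leads to the uniform distribution over five elements, and both two-symbol profiles lead to $(1/2,1/2)$. From $1^22^1$ the chain explodes in one step with probability $120/625$ and stays put with probability $360/625$. Otherwise it drops to at most two symbols and must collapse. Thus $\pi(1^22^1)=24/53$.

## 4 RESULTS

We first relate a profile to its high-profile distribution. We then determine how long the chain preserves the number of symbols and the profile, and finally how it ends.

### 4.1 Assigning Symbols to Elements

Fix a pattern with multiplicities $\mu_1,\ldots,\mu_m$, and a distribution $P$ with finitely many elements and $P(\bar\psi)>0$. An *assignment* sends the symbols to distinct elements, except that any symbol of multiplicity 1 may go to the continuous part instead. Symbol $j$ contributes a factor $\lambda_a^{\mu_j}$ if it is sent to $a$, and $nq$ if it is sent to the continuous part. The total weight of the assignments is $Z=n^nP(\bar\psi)$.

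Draw an assignment with probability proportional to its weight. Let $X_a$ be the multiplicity assigned to $a$, with $X_a=0$ if $a$ is unused, and let $u_a=\Pr(X_a=0)$.

Now remove one symbol of multiplicity $\mu$, keeping all the factors unchanged. Let $Z_{-\mu}$ be the new total weight, and let $u_a+r_{\mu a}$ be the new probability that $a$ is unused. Put $T_\mu=\varphi_\mu Z_{-\mu}/Z$. If $\varphi_\mu=0$, put $T_\mu=r_{\mu a}=0$. Choosing the symbol sent to $a$ gives
$$\Pr(X_a=\mu)=T_\mu\lambda_a^\mu\,(u_a+r_{\mu a}).\tag{1}$$
Finally, for $\Lambda>0$ let
$$S_\mu(\Lambda)=nq\,\mathbf 1_{\mu=1}+\sum_{a:\lambda_a\le\Lambda}u_a\lambda_a^\mu,\qquad S_\mu=S_\mu(\infty).$$

If $q=0$ and there are $k$ elements, pad the list of multiplicities with $k-m$ zeros. Then $(X_a)$ is a rearrangement of this list, drawn with probability proportional to $\prod_a\lambda_a^{X_a}$.

**Lemma 1** Let $q=0$ and $\nu\ge0$. If an entry of the padded list that differs from $\nu$ is changed to $\nu$, then none of the probabilities $\Pr(X_a=\nu)$ decreases, and their increases sum to 1.

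**Proof** The probabilities sum to the number of entries equal to $\nu$, which gives the second claim.

For the first, divide all weights by $\prod_a\lambda_a^\nu$. The entries different from $\nu$ are then matched to distinct elements, entry $j$ and element $a$ contributing $\lambda_a^{\mu_j-\nu}$, and $X_a=\nu$ means that $a$ is unmatched. The change deletes one entry $j$. Let $A$ and $B$ be the total weights before and after the deletion, and let $A_a$ and $B_a$ be the weights of the matchings that avoid $a$. We must show that $A_aB\le B_aA$.

Superimpose a matching $\sigma$ counted by $A_a$ and a matching $\sigma'$ counted by $B$. Entry $j$ has degree one and all other entries have degree two. Hence the component of $j$ is an alternating path, and each element on it is entered by an edge of $\sigma$. In particular, $a$ is not on it. Exchanging $\sigma$ and $\sigma'$ along the path gives a pair counted by $B_aA$. The exchange preserves the product of the weights, and it is injective because repeating it restores the pair. □

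**Lemma 2** For every $q\ge0$ and $\mu,\nu\ge1$:

(a) $r_{\mu a}\ge0$ and $\sum_ar_{\mu a}\le1$.

(b) If $\varphi_\mu,\varphi_\nu>0$, then $\sum_aT_\nu\lambda_a^\nu\,(r_{\mu a}-r_{\nu a})^+\le1$.

(c) If $S_\mu(\Lambda)>0$, then
$$\frac{\varphi_\mu}{S_\mu}\le T_\mu+\frac{1+T_\mu\Lambda^\mu}{S_\mu(\Lambda)}.$$

(d) If $\varphi_1>0$, then
$$S_1\ge\frac{\varphi_1}{T_1}-\frac1{\varphi_1}\sum_a\lambda_a\Pr(X_a=1).$$

**Proof** Replace the continuous part by $J$ elements of probability $q/J$, and let $J\to\infty$. All the total weights converge to their original values, hence so do $T_\mu$, and $u_a$ and $r_{\mu a}$ for the original elements. Each new element is unused with probability at least $1-m/J$, so $S_\mu(\Lambda)$ and $S_\mu$ converge too. The new elements contribute $O(1/J)$ to the sum in (d), and their terms in (a) and (b) are nonnegative and can be dropped. We may therefore assume that $q=0$.

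Below, $s_a\ge0$ are the increases in Lemma 1, so $\sum_as_a=1$.

(a) Change a $\mu$ to 0.

(b) Assume that $\mu\neq\nu$, and change a $\mu$ to $\nu$. Removing a $\nu$ from the new list is the same as removing a $\mu$ from the old one. Applying (1) to both lists, for some constant $c$,
$$c\,\lambda_a^\nu(u_a+r_{\mu a})=T_\nu\lambda_a^\nu(u_a+r_{\nu a})+s_a .$$
Both parentheses sum over $a$ to $k-m+1$. Dividing by $\lambda_a^\nu$ and summing thus gives $c\ge T_\nu$. Hence $T_\nu\lambda_a^\nu(r_{\mu a}-r_{\nu a})\le s_a$.

(c) Since $S_\mu>0$, the list contains a zero. Change it to $\mu$. By (1), the new probabilities of $X_a=\mu$ are proportional to $\lambda_a^\mu u_a$, and they sum to $\varphi_\mu+1$. Therefore
$$\frac{\varphi_\mu+1}{S_\mu}\,\lambda_a^\mu u_a=T_\mu\lambda_a^\mu(u_a+r_{\mu a})+s_a .$$
Sum over $\lambda_a\le\Lambda$, use (a), and divide by $S_\mu(\Lambda)$.

(d) Let $W$ be the sum of $\lambda_a$ over the unused elements, and let $E^-$ denote expectation after a symbol of multiplicity 1 is removed. Assigning that symbol last shows that $E^-W=Z/Z_{-1}=\varphi_1/T_1$, and that
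$$S_1=EW=\frac{E^-W^2-\sum_a\lambda_a^2(u_a+r_{1a})}{E^-W}.$$
Now use $E^-W^2\ge(E^-W)^2$ and (1). □

So far $P$ was arbitrary. We next use its optimality.

**Lemma 3** If $P$ is a high-profile distribution of the pattern, then
$$1+\sum_\mu T_\mu x^\mu\le e^x\qquad\text{for all }x\ge0,\tag{2}$$
and in particular $T_1\le1$. Moreover,
$$u_a\le(1-p_a)^n,\qquad \Pr(X_a=1)\le e\lambda_a(1-p_a)^{n-1},\qquad m=nq+\sum_a(1-u_a).$$

**Proof** If the weights $\lambda_a$ and $nq$ are altered so that they sum to $w$, the new value of $Z/w^n$ is the pattern's probability under another distribution. Hence $Z$ is multiplied by at most $(w/n)^n$.

Adding an element of weight $x$ multiplies $Z$ by the left side of (2). That side is therefore at most $(1+x/n)^n\le e^x$.

Multiplying $\lambda_a$ by $z>0$ gives
$$Ez^{X_a}\le(1-p_a+p_az)^n .$$
Letting $z\to0$ bounds $u_a$. Dividing by $z$ and taking $z=(1-p_a)/((n-1)p_a)$ bounds $\Pr(X_a=1)$, the case $p_a=1$ being trivial.

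Similarly, the number $X_0$ of symbols sent to the continuous part satisfies $Ez^{X_0}\le(1-q+qz)^n$. Equality holds at $z=1$, so the derivatives there agree and $EX_0=nq$. This gives the formula for $m$. □

### 4.2 Conservation of the Number of Symbols

For a profile and its high-profile distribution, let $\Delta=m-Em'$ be the expected loss of symbols in one generation.

**Theorem 4** For every profile and each of its high-profile distributions,
$$0\le\Delta\le\sum_a\big(e^{-\lambda_a}-u_a\big)<4,$$
and every term of the sum is nonnegative.

**Proof** By Lemma 3, $\Delta=\sum_a((1-p_a)^n-u_a)$, and these terms are nonnegative. Since $(1-p_a)^n\le e^{-\lambda_a}$, only the last inequality remains.

Let $b_\mu(x)=T_\mu x^\mu e^{-x}$, so that $\sum_\mu b_\mu(x)\le1$ by (2). Summing (1) over $\mu$, adding $u_a$, and using (2) gives
$$1\le u_ae^{\lambda_a}+\sum_\mu T_\mu\lambda_a^\mu r_{\mu a}.$$
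Hence
$$\sum_a\big(e^{-\lambda_a}-u_a\big)\le\sum_{\mu,a}b_\mu(\lambda_a)\,r_{\mu a}.\tag{3}$$
Let $\nu$ be the smallest integer at least 2 with $T_\nu\nu^\nu\ge2$, or $\infty$ if there is none. We split the right side of (3) into three parts.

*Terms with $\mu<\nu$.* The maximum of $b_\mu$ is $T_\mu\mu^\mu e^{-\mu}$. By Lemma 2(a) and $T_1\le1$, these terms sum to at most
$$e^{-1}+2\sum_{\mu\ge2}e^{-\mu}<1.$$

*Terms with $\mu\ge\nu$ and $\lambda_a\le\nu$.* Since $b_\mu$ increases on $[0,\mu]$, these sum to at most $\sum_\mu b_\mu(\nu)\le1$.

*Terms with $\mu\ge\nu$ and $\lambda_a>\nu$.* Write $r_{\mu a}\le r_{\nu a}+(r_{\mu a}-r_{\nu a})^+$. The first summand contributes at most $\sum_ar_{\nu a}\sum_\mu b_\mu(\lambda_a)\le1$. For the second, note that $x^se^{-x}\le\int_x^\infty y^se^{-y}dy$ for $s\ge0$. By Lemma 2(b), its contribution is at most
$$\sum_{\mu\ge\nu}\ \sup_{x\ge\nu}\frac{b_\mu(x)}{T_\nu x^\nu}
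\le\int_\nu^\infty\frac{\sum_\mu b_\mu(y)}{T_\nu y^\nu}\,dy
\le\frac{\nu}{(\nu-1)\,T_\nu\nu^\nu}\le1 .$$

The total is less than 4. □

The constant 4 cannot be replaced by any constant below 1. By Theorem 14 of [Orlitsky *et al.*, 2004], the high-profile distribution of $\mu^m$ is uniform over $m$ elements whenever $(1+1/m)^{m\mu}>m+1$. For fixed $0<\theta<1$ and $m=\lfloor\theta e^\mu\rfloor$, this holds for large $\mu$, and $\Delta=m(1-1/m)^{m\mu}\to\theta$.

### 4.3 Lifetime of the Number of Symbols

Theorem 4 bounds the drift of $m_t$. We now bound its fluctuations. Changing one observation changes $m'$ and each $\varphi'_\mu$ by at most 2. If $V$ is any of these counts, McDiarmid's inequality, *e.g.,* [Boucheron *et al.*, 2013], gives
$$\Pr(|V-EV|\ge s)\le2e^{-s^2/2n}.\tag{4}$$

**Lemma 5** (a) For every distribution, $\operatorname{Var}m'\le Em'$ and
$$\operatorname{Var}\varphi'_\mu\le\mu E\varphi'_\mu+(\mu+1)E\varphi'_{\mu+1}.$$

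(b) For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, every distribution with $Em'\ge\epsilon n$ has $\operatorname{Var}m'\ge c\,(n-Em')$.

**Proof** (a) Deleting an observation changes $m'$ only if its symbol has multiplicity 1, and changes $\varphi'_\mu$ only if that multiplicity is $\mu$ or $\mu+1$. The changes have size 1. Apply the Efron–Stein inequality [Boucheron *et al.*, 2013].

(b) Let $L=2/\epsilon$. Let $\alpha$ be $q$ plus the probability of the elements with $\lambda_a\le L$, and let $\beta$ be the probability of those with $\lambda_a>2L$. Since $Em'\le n\alpha+n/L$, we have $\alpha\ge\epsilon/2$. Also,
$$n-Em'\le n\beta+\sum_{\lambda_a\le2L}\lambda_a^2 .$$
We bound these two terms by the first two orders of the orthogonal decomposition of $m'$ [Hoeffding, 1948]. Let $p_x$ be the probability of a value $x$, which is zero on the continuous part.

Given that the first observation is $x$, the mean of $m'$ is a constant plus $(1-p_x)^{n-1}$. The first order therefore contributes at least
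$$n\alpha\beta\,\big(e^{-L}-e^{-2L}-o(1)\big)^2$$
to the variance. This bounds $n\beta$, and it completes the proof if $\beta\ge1/4$.

Otherwise all $p_a\le1/4$ for large $n$. Given that the first two observations are $x$ and $y$, the mean of $m'$ is a function of $x$, plus a function of $y$, minus $g(x,y)=(1-p_x)^{n-2}\mathbf 1_{x=y}$. The second order therefore contributes
$$\binom n2\Big(Eg^2-2E\big(E[g\mid x]\big)^2+(Eg)^2\Big)\ge\binom n2\sum_ap_a^2(1-2p_a)(1-p_a)^{2n-4}.$$
This is at least $\sum_{\lambda_a\le2L}\lambda_a^2$ times a positive constant depending only on $L$. □

Let $Y=n-m$. In the chain, $EY'=Y+\Delta\ge Y$. By Theorem 4 and Lemma 5(b), for every $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $n$,
$$m\ge\epsilon n\quad\Longrightarrow\quad E(Y')^2-Y^2\ge\operatorname{Var}m'\ge c_\epsilon Y.\tag{5}$$

**Theorem 6** From every initial profile, $m_0-4t\le Em_t\le m_0$ and
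$$E\max_{s\le t}|m_s-m_0|\le4t+2\sqrt{tm_0}.$$
For every $0<\epsilon<1/2$, the expected time until $m_t$ leaves $(\epsilon n,(1-\epsilon)n)$ is $O_\epsilon(n)$.

**Proof** Let $\Delta_t$ be the loss at $\bar\varphi^{(t)}$. Then $m_t+\sum_{s<t}\Delta_s$ is a martingale, and $0\le\Delta_s<4$. By Lemma 5(a), each increment of the martingale has second moment at most $m_0$. Doob's $L^2$ inequality gives the maximal bound.

By (5), while $m_t$ is in the interval, $Y_t^2$ gains at least $c_\epsilon\epsilon n$ per generation in expectation. It never exceeds $n^2$, so optional stopping bounds the expected time by $n/(c_\epsilon\epsilon)$. □

Thus, when $m_0/n$ is bounded away from 0 and 1, the fraction $m_t/n$ changes on a time scale of exactly $n$ generations. It also follows that a constant number of new symbols per generation sustains linearly many symbols indefinitely.

**Corollary 7** Suppose that in every generation, each observation is independently replaced by a new symbol with probability $\theta/n$, where $0<\theta\le n$. Then $\liminf_{t\to\infty}Em_t\ge(1-4/\theta)n$.

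**Proof** Each sampled symbol survives the replacements with probability at least $1-\theta/n$. Hence $Em_{t+1}\ge\theta-4+(1-\theta/n)Em_t$. □

### 4.4 Lifetime of the Profile

We now show that the chain preserves the entire profile. Let $K=\lceil2\log n/\log\log n\rceil$. We begin with crude estimates for a single generation.

**Lemma 8** Fix $\eta>0$. The following hold for all large $n$.

(a) For every distribution $P$, with $f=f_P$, we have $0\le Em'-\sum_\mu f(\mu)\le1$, and for $\mu\le K$,
$$|E\varphi'_\mu-f(\mu)|\le3\log^4n,\qquad E\big(\varphi'_\mu-f(\mu)\big)^2\le(f(\mu)+1)\log^9n .$$

(b) Given any $P_t$, with probability at least $1-e^{-\sqrt n}$, both $\|\bar\varphi^{(t)}-f_t\|_1$ and $\|f_{t+1}-f_t\|_1$ are at most $\eta n$.

**Proof** (a) The first claim follows from $0\le e^{-x}-(1-x/n)^n\le x^2e^{-x}/n$ for $0\le x\le n$.

Let $\xi_P=q\delta_0+\sum_ap_a\delta_{\lambda_a}$. Then $\mu E\varphi'_\mu/n$ and $\mu f(\mu)/n$ are the averages over $x\sim\xi_P$ of the probabilities that $\mathrm{Bin}(n-1,x/n)$ and $\mathrm{Poisson}(x)$ equal $\mu-1$. For $x\le\log^2n$ these differ by at most $(x^2+x)/n$ [Le Cam, 1960]. For larger $x$ and $\mu\le K+1$, both are at most $1/n$ by the Chernoff bound. This proves the second claim, even for $\mu\le K+1$.

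The same split gives $(\mu+1)f(\mu+1)\le f(\mu)\log^2n+1$. The third claim now follows from Lemma 5(a).

(b) We follow [Acharya *et al.*, 2017]. Call a profile *typical* for $P$ if each of its coordinates is within $n^{0.9}$ of its mean under $P$. By (4), the atypical profiles have total probability less than $e^{-n^{2/3}}$.

Profiles are partitions of $n$, so there are at most $e^{3\sqrt n}$ of them. Except with probability $e^{3\sqrt n-n^{2/3}}$, the profile $\bar\varphi^{(t)}$ therefore has probability at least $e^{-n^{2/3}}$ under $P_t$, and hence under $P_{t+1}$. It is then typical for both. By (a), the three vectors agree to within $O(n^{0.9})$ in each coordinate $\mu\le K$. The remaining coordinates of each vector sum to at most $n/K$. □

**Theorem 9** Let $N=\lfloor n^{1-\epsilon_n}\rfloor$, where $\epsilon_n\log\log n\to\infty$. For every $\eta>0$, as $n\to\infty$,
$$\sup_{P_0}\ \Pr\Big(\max_{t\le N}\|f_t-f_0\|_1>\eta n\Big)\to0 .$$
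The same holds with the observed profile $\bar\varphi^{(t)}$ in place of $f_t$.

**Proof** The second statement follows from the first and Lemma 8(b). To prove the first, we construct a potential that neither sampling nor refitting increases by more than $n^{o(1)}$ on average.

*Reduction.* For a finite measure $\xi$ on $[0,\infty]$, let
$$F_\xi(\mu)=\int e^{-x}\frac{x^{\mu-1}}{\mu!}\,d\xi(x),$$
where the integrand is zero at $\infty$. Then $f_P=nF_{\xi_P}$.

The probability measures on $[0,\infty]$ are compact in the weak topology. On this space the map $\xi\mapsto F_\xi\in\ell_1$ is continuous, since each coordinate is continuous and $\sum_\mu\mu F_\xi(\mu)\le1$. It is injective, since $\sum_\mu\mu F_\xi(\mu)z^{\mu-1}$ is the Laplace transform of $\xi$ at $1-z$. It is therefore a homeomorphism onto its image.

By compactness, it suffices to consider a sequence of sources with $\xi_{P_0}\to\xi$. Put $F=F_\xi$, and let $\tau$ be the first $t$ with $\|f_t-nF\|_1>\eta n$. We show that $\Pr(\tau\le N)\to0$ for every sufficiently small $\eta$.

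Call $P$ *near* if $\|f_P-nF\|_1\le2\eta n$. Fix $L>\max(1,2/\eta)$, let $\xi^*$ be the restriction of $\xi$ to $[0,L]$, and put $f^*=nF_{\xi^*}$. Then
$$f^*\le nF,\qquad\|nF-f^*\|_1\le n/L,\qquad\mu!f^*(\mu)\le nL^\mu .$$
Since $K!=n^{2-o(1)}$, we also have $\sum_{\mu>K}f^*(\mu)\le1$ for large $n$.

*Near distributions.* We claim that if $\eta$ is small enough in terms of $\xi$ alone, there are constants $\Lambda$ and $C\ge1$ such that, for large $n$, every near high-profile distribution satisfies
$$\mu!f^*(\mu)\le C^\mu S_\mu(\Lambda)\qquad\text{for all }\mu.\tag{6}$$

Suppose first that $\xi$ gives positive mass to $(0,\infty)$. Choose $0<c<\Lambda<\infty$ and $\beta>0$ with $\xi((c,\Lambda))>\beta$. This is an open condition, so for small $\eta$ it holds for $\xi_P$ whenever $P$ is near. Then at least $\beta n/\Lambda$ elements have $c<\lambda_a<\Lambda$. By Theorem 4,
$$S_\mu(\Lambda)\ge c^\mu\big(\beta ne^{-\Lambda}/\Lambda-4\big),$$
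and (6) follows.

Otherwise $f^*(\mu)=0$ for $\mu\ge2$, and $f^*(1)=n\xi(\{0\})$. If this is zero, there is nothing to prove. If not, take $\Lambda=1$ and $0<\beta<\xi(\{0\})$. For small $\eta$, near distributions have $\xi_P([0,1))>\beta$, so $S_1(1)\ge\beta n/e-4$. This proves the claim.

Since $u_a\le e^{-\lambda_a}$, we have $S_\mu\le\mu!f_P(\mu)$. Thus (6) gives $f^*(\mu)\le C^\mu f_P(\mu)$. The same argument, with $e^{-\lambda_a}$ in place of $u_a$, gives this last inequality for $P_0$. Put $B=C^K=n^{O(1/\log\log n)}$.

*The potential.* For $\mu\le K$ with $f^*(\mu)>0$, let
$$h_\mu(y)=f^*(\mu)\log\frac{f^*(\mu)}y-f^*(\mu)\qquad\text{for }y\ge f^*(\mu)/B,$$
and continue $h_\mu$ to smaller $y\geq 0$ along its tangent line. For all other $\mu$, let $h_\mu=0$. Each $h_\mu$ is convex, with $-B\le h_\mu'\le0$ and $y+h_\mu(y)\ge0$. Define
$$\Phi(y)=\sum_{\mu\ge1}\big(y_\mu+h_\mu(y_\mu)\big)\ge0 .$$
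When $P_t$ is near, $f_t(\mu)$ lies in the logarithmic range of every nonzero $h_\mu$.

*Sampling.* If $h_\mu\neq0$ and $v\ge f^*(\mu)/B$, then for all $y\ge0$,
$$h_\mu(y)-h_\mu(v)-h_\mu'(v)(y-v)\le B\min\Big\{|y-v|,\ \frac{2(y-v)^2}v\Big\}.$$
The first bound follows from the range of $h_\mu'$, and it implies the second when $y<v/2$. For $y\ge v/2$, use $h_\mu''\le4B/v$ on $[v/2,\infty)$.

Let $P_t$ be near and take $v=f_t(\mu)$. Use the first bound if $v<1$ and the second otherwise. By Lemma 8(a), each $h_\mu$ increases by at most $5B\log^9n$ in expectation. Hence
$$E\big[\Phi(\bar\varphi^{(t)})\mid P_t\big]\le\Phi(f_t)+B\log^{10}n.\tag{7}$$

*Refitting.* Let $P_{t+1}$ be near, and write $f=f_{t+1}$ and $\bar\varphi=\bar\varphi^{(t)}$. We have $\sum_\mu f(\mu)\le Em'\le m$. By convexity,
$$\Phi(f)-\Phi(\bar\varphi)\le\sum_{\mu\le K}f^*(\mu)\Big(\frac{\varphi_\mu}{f(\mu)}-1\Big),$$
where terms with $f^*(\mu)=0$ are omitted. By $S_\mu\le\mu!f(\mu)$, Lemma 2(c), (2), and (6),
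$$f^*(\mu)\frac{\varphi_\mu}{f(\mu)}\le\mu!f^*(\mu)T_\mu+e^\Lambda B .$$
Using (2) again, and $T_1\le 1$ at $x=0$,
$$\sum_\mu\mu!f^*(\mu)T_\mu=n\int e^{-x}\sum_\mu T_\mu x^{\mu-1}d\xi^*\le n\int\frac{1-e^{-x}}x\,d\xi^*=\sum_\mu f^*(\mu).$$
Therefore
$$\Phi(f_{t+1})\le\Phi(\bar\varphi^{(t)})+1+Ke^\Lambda B.\tag{8}$$

*Conclusion.* Let $V_t=\Phi(f_{t\wedge\tau})$ if $P_{t\wedge\tau}$ is near, and let $V_t=0$ otherwise. By (7), (8), and $\Phi\ge0$,
$$EV_N\le\Phi(f_0)+2NB\log^{10}n=\Phi(f_0)+o(n).$$

In $\Phi(f_0)/n$, the terms without logarithms sum to at most $1/L+o(1)$. The $\mu$th logarithmic term has a nonpositive limit, since $f_0(\mu)/n\to F(\mu)\ge F_{\xi^*}(\mu)$. It is also at most $\mu F_{\xi^*}(\mu)\log C$, which is summable. By the reverse Fatou lemma, $\Phi(f_0)\le n/L+o(n)$.

By Lemma 8(b), the probability that $\tau\le N$ and $P_\tau$ is not near is at most $Ne^{-\sqrt n}$. Suppose that $\tau\le N$ and $P_\tau$ is near, and let $g$ be $f^*$ with its coordinates above $K$ set to zero. For large $n$,
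$$\|f_\tau-g\|_1\ge\eta n-n/L-1\ge\eta n/2.$$
The inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ and the Cauchy–Schwarz inequality give
$$V_N\ge\sum_\mu\Big(\sqrt{f_\tau(\mu)}-\sqrt{g(\mu)}\Big)^2\ge\frac{\|f_\tau-g\|_1^2}{4n}\ge\frac{\eta^2n}{16}.$$
By Markov's inequality, $\limsup\Pr(\tau\le N)\le16/(L\eta^2)$. Since $\tau$ does not depend on $L$, we may let $L\to\infty$. □

The distance in Theorem 9 counts symbols, so it is insensitive to elements whose probability is much larger than $1/n$. When all probabilities are of order $1/n$, it controls the distribution itself.

**Corollary 10** Fix $0<c<C$. Let $P_0$ have no continuous part, and let all its positive probabilities lie in $[c/n,C/n]$. With $N$ as in Theorem 9,
$$\max_{t\le N}\|P_t-P_0\|_1\to0\quad\text{in probability.}$$

**Proof** It suffices to show that $\|f_P-f_{P_0}\|_1=o(n)$ implies $\|P-P_0\|_1\to0$. Passing to a subsequence, $\xi_P$ and $\xi_{P_0}$ converge to the same measure $\xi$ on $[c,C]$. Let
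$$H_P(x)=\frac1n\,|\{a:\lambda_a>x\}|=\int_{(x,\infty]}\frac{d\xi_P(y)}y .$$
Both $H_P$ and $H_{P_0}$ converge almost everywhere on $(0,\infty)$ to the corresponding function of $\xi$. Their integrals are at most 1, and the limit has integral 1, so they converge in $L^1$. For nonincreasing sequences, $\|P-P_0\|_1=\int|H_P-H_{P_0}|$. □

The exponent 1 in these two results is optimal. For the uniform source over $n$ elements, $m_0/n\to1-1/e$. By Theorem 6, with probability at least $1/2$, the fraction $m_t/n$ leaves $(0.1,0.9)$ within $O(n)$ generations.

### 4.5 Explosion from Nearly Distinct Samples

A loss of up to 4 symbols per generation could, in principle, keep the chain from reaching $1^n$. The next lemma shows that when many symbols appear once, the loss is charged to the repeated symbols.

**Lemma 11** For every profile with $\varphi_1>0$ and each of its high-profile distributions,
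$$ER'+\Delta\le R+\frac{11}{\varphi_1}ER' .$$

**Proof** By Lemmas 2(d) and 3,
$$E\varphi'_1=nq+\sum_a\lambda_a(1-p_a)^{n-1}\ge S_1\ge\varphi_1-\frac e{\varphi_1}\sum_a\lambda_a^2(1-p_a)^{n-1}.$$
The last sum is at most $4E\varphi'_2\le4ER'$, and $4e<11$. Substitute in $ER'=m-\Delta-E\varphi'_1$. □

**Theorem 12** There is an absolute constant $C_0$ such that, for every profile,
$$1-C_0\,\frac{n-m}n\le\pi(\bar\varphi)\le\frac{m-1}{n-1}.$$

**Proof** By Theorem 4, $m_t$ is a supermartingale. Its limit has mean $1+(n-1)\pi(\bar\varphi)$, which gives the upper bound.

For the lower bound, let $c=c_{1/2}$ be as in (5), and let $\delta=\min(1/8,c/352)$. By enlarging $C_0$, we may assume that $n$ is large and that $0<Y_0<\delta n$. Let $\tau$ be the first time that $Y_t=0$ or $Y_t\ge\delta n$, and let
$$A=E\sum_{t<\tau}Y_t.$$
Note that $E\tau\le A<\infty$.

We always have $R\le Y$. Hence before $\tau$ we have $\varphi_1\ge n-2Y\ge n/2$. Lemma 11 then gives $ER'\le2R$, and so
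$$E(Y'+R')=Y+\Delta+ER'\le Y+R+44Y/n .$$
Summing up to $\tau$,
$$EY_\tau\le2Y_0+44A/n.\tag{9}$$

By (5), $cA\le EY_\tau^2$. By (4) and Theorem 4, each step taken before $\tau$ lands above $2\delta n$ with probability at most $2e^{-\delta^2n/8}$. Therefore
$$cA\le2\delta n\,EY_\tau+2n^2e^{-\delta^2n/8}E\tau\le2\delta n\,EY_\tau+cA/2 .$$
It follows that $44A/n\le(176\delta/c)EY_\tau\le EY_\tau/2$. By (9), $EY_\tau\le4Y_0$.

The chain can collapse only if $Y_\tau\ge\delta n$, which has probability at most $4Y_0/(\delta n)$. □

### 4.6 The Probability of Explosion

By Theorem 12, explosion is unlikely when $m=o(n)$. This is the only obstruction.

**Theorem 13** For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, every profile with $m\ge\epsilon n$ has $\pi(\bar\varphi)\ge c$.

**Proof** Let $\gamma=\min(\epsilon/2,1/(2C_0),1/4)$. By Theorem 12, once $m_t\ge(1-\gamma)n$, the chain explodes with probability at least $1/2$.

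While $\gamma n<m<(1-\gamma)n$, the increment $D=m'-m$ satisfies
$$ED\ge-4,\qquad ED^2\ge c_\gamma\gamma n,\qquad E|D|^3=O(n^{3/2}),$$
by Theorem 4, (5), and (4). Let $\kappa=10/(c_\gamma\gamma)$. Since $e^x\ge1+x+x^2/2+x^3/6$,
$$Ee^{\kappa D/n}\ge1-\frac{4\kappa}n+\frac{5\kappa}n-O(n^{-3/2})\ge1$$
for large $n$. Thus $e^{\kappa m_t/n}$ is a submartingale until $m_t$ leaves the interval. By optional stopping, it leaves at the upper end with probability at least $e^{-\kappa}(e^{\kappa\epsilon}-e^{\kappa\gamma})>0$. □

When few symbols repeat, the upper bound of Theorem 12 is asymptotically exact. These few symbols may account for any fraction of the sample.

**Theorem 14** For every sequence of profiles with $R=o(n)$,
$$\pi(\bar\varphi)=\frac mn+o(1).$$

**Proof** We need only the lower bound. Fix $0<\gamma<1/4$ and a positive integer $s$. Let $\tau$ be the first time that $m_t\notin(2\gamma n,(1-\gamma)n)$ or $R_t\ge\gamma n$, and let $\tau'=\min(\tau,sn)$. By Theorem 6, $\Pr(\tau>sn)=O_\gamma(1/s)$.

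Let $U_t=R_t+\sum_{i<t}\Delta_i$. Before $\tau$ we have $\varphi_1\ge\gamma n$. By Lemma 11, the process
$$\Big(1-\frac{11}{\gamma n}\Big)^tU_t,$$
stopped at $\tau$, is a supermartingale. Hence $EU_{\tau'}=O_{\gamma,s}(R_0)=o(n)$.

It follows that $\Pr(R_{\tau'}\ge\gamma n)=o(1)$. Since $m_t+\sum_{i<t}\Delta_i$ is a martingale, it also follows that $Em_{\tau'}=m_0-o(n)$. Therefore
$$\Pr\big(m_{\tau'}\ge(1-\gamma)n\big)\ge\frac{m_0}n-2\gamma-O_\gamma(1/s)-o(1).$$
On this event, the chain goes on to explode with probability at least $1-C_0\gamma$, by Theorem 12. Let $n\to\infty$, then $s\to\infty$, and then $\gamma\to0$. □

**Corollary 15** Let $P_0$ be a fixed distribution with continuous probability $q$. As $n\to\infty$, the high-profile chain explodes with probability tending to $q$, and collapses with probability tending to $1-q$.

**Proof** By dominated convergence, the expected number of elements that appear in the first sample is $\sum_a(1-(1-p_a)^n)=o(n)$. Hence $R_0/n\to0$ and $m_0/n\to q$ in probability. Apply Theorem 14. □

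### 4.7 Open Questions

We have not determined the limiting explosion probability when a linear number of symbols repeat, as in $2^{n/2}$. Theorems 12 and 13 place it between a positive constant and $m/n$, and we conjecture that Theorem 14 holds without its hypothesis. The best constant in Theorem 4 lies between 1 and 4. The worst-case lifetime of the profile is determined only up to a factor $n^{o(1)}$. Finally, our proofs use exact maximizers, and we do not know whether efficiently computable approximations behave in the same way.
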